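# The Price of Ties in Two-Stage Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the regret guarantee of Meta-Frieren (Arsenyan and Dalalyan, 2026) can be improved. For $K$ linear environments of dimension $d$, with optimal set $\mathcal I^\star$ and gaps $\Delta_i$, that guarantee has order $d\sqrt{T|\mathcal I^\star|}+d^2\sum_{i\notin\mathcal I^\star}1/\Delta_i$. For every $\lambda\ge1$, we attain
$$d\sqrt T+\sqrt{VT|\mathcal I^\star|/\lambda}+\lambda V\sum_{i\notin\mathcal I^\star}1/\Delta_i ,$$
where $V$ depends on the action set. We construct an action set with $V=d^2$, on which Meta-Frieren is optimal. On the $\ell_q$ ball, we obtain $V=d^{3/2}$ for $2\le q\le3$ and $V=d^{2-1/(q-1)}$ for $3\le q<\infty$. On all these sets, we prove matching lower bounds for the whole trade-off. In particular, the minimax regret for $K$ Euclidean balls is $d\sqrt T+d^{3/4}\sqrt{KT}$ at large horizons. Upper and lower bounds match up to logarithmic factors.

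## 1 Introduction

In this paper, we examine the limits of two-stage online learning. At each round, a meta-learner picks one of $K$ environments, and an agent acts in it. The value of an environment is the mean reward of its best policy. Regret comes both from visiting environments of low value and from acting poorly within an environment.

Arsenyan and Dalalyan (2026) address this problem with Meta-Frieren, which adds each agent's average regret bound to its average reward. For linear rewards in dimension $d$, their results give
$$\mathcal R(T)=\widetilde O\Big(d\sqrt{T|\mathcal I^\star|}+d^2\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}\Big).\tag{1}$$
Two features of this bound call for explanation. First, it increases with the number of optimal environments, although one of them is enough and ties are harmless in ordinary bandits. Second, it charges $d^2/\Delta_i$ for rejecting an environment. This is the cost of learning a $\Delta_i$-optimal action there, although that action will never be needed.

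We show that both features are governed by one quantity. Suppose that the value of an environment can be estimated to accuracy $\varepsilon$ at a regret of $V/\varepsilon$. We call $V$ the *appraisal price*. We give a meta-learner that replaces $d^2$ by $V$ and trades the cost of ties against the gap-dependent term. We then prove that this trade-off is optimal, and determine $V$, for the following action sets.

| Action set | Appraisal price $V$ | Minimax regret |
|---|---|---|
| $\ell_q$ ball, $2\le q\le3$ | $d^{3/2}$ | $d\sqrt T+d^{3/4}\sqrt{KT}$ |
| $\ell_q$ ball, $3\le q<\infty$ | $d^{2-1/(q-1)}$ | $d\sqrt T+d^{1-1/(2q-2)}\sqrt{KT}$ |
| a finite set $\mathfrak P_d$ | $d^2$ | $d\sqrt{KT}$ |

With a single environment, all these sets have the same minimax regret $d\sqrt T$, up to logarithms. Their differences, including the transition at $q=3$, appear only when environments have to be compared. The last row shows that (1) is optimal as a statement about general linear models. The other rows show that it loses a power of $d$ on the most familiar ones.

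After reviewing related work, we fix the model in Section 3. Section 4 presents the meta-learner, Section 5 the agents for $\ell_q$ balls, and Section 6 the lower bounds.

**Notation.** We write $[m]=\{1,\dots,m\}$. For $q\in[2,\infty)$, let $p=q/(q-1)$ and let $\mathbb B_q$ be the unit ball of $\ell_q^d$. Positive constants $c,C$ may change between lines and depend only on $q$. The notation $\widetilde O$ hides such constants and powers of logarithms of the problem parameters, including inverse accuracies and inverse failure probabilities. Total variation distance is denoted by TV, and $Z$ is a standard normal variable.

## 2 Related Work

Upper confidence rules over bandit algorithms were also analysed by Cutkosky et al. (2020) and Arora et al. (2021). For square-root regret bounds, their gap-dependent terms contain the squared regret coefficient of each base learner, as in (1). Arora et al. point out that the number of arms must appear when the base problems are unstructured. Zhu and Nowak (2020) use random subsampling for bandits with many best arms and show that adapting to their number has a cost. Lattimore (2015) studies trade-offs between guarantees for different arms. In those two models, playing a tied arm is free, whereas here every tied environment has its own learning cost.

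Kong et al. (2020) and Lee et al. (2023) show that values can sometimes be estimated faster than policies can be learned. Foster et al. (2019) use a related effect for model selection. The closest results concern linear bandits. Maiti et al. (2026) estimate the value on the Euclidean ball from $O(d\log(1/\delta)/\varepsilon^2)$ samples, and use this for best-arm identification. The preprint OVE (2026) shows that this rate does not extend to the cube. Those works count samples, while we must pay for each sample according to its regret. The exponents differ: on the Euclidean ball, the price is $d^{3/2}$ rather than $d$.

Several of our tools are borrowed. The meta-learner combines elimination (Even-Dar et al., 2006) with subsampling. The estimator uses antithetic multilevel Monte Carlo (see Giles, 2015) and geometric subsampling of coordinates, as in frequency-moment estimation (Indyk and Woodruff, 2005). Lemma 3 uses moment matching (Lepski et al., 1999; Cai and Low, 2011), which OVE (2026) applied coordinatewise to adaptive learners on the cube. The construction of $\mathfrak P_d$ adapts soft covering (Han and Verdú, 1993). The single-environment rate $d\sqrt T$ is classical (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010).

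## 3 A Two-Stage Problem with Linear Rewards

We use the protocol of Arsenyan and Dalalyan with singleton context spaces. The action set $\mathfrak X=-\mathfrak X\subset\mathbb R^d$ is compact and known. An *instance* consists of baselines $b_i\in[0,1]$, which are revealed to the learner, and unknown vectors $\theta_i$ with
$$\|\theta_i\|_{\mathfrak X}:=\max_{x\in\mathfrak X}\langle\theta_i,x\rangle\le1,\qquad i\in[K].$$
For $\mathfrak X=\mathbb B_q$, this norm is $\|\cdot\|_p$.

> At each round $t$, the learner selects an index $I_t\in[K]$ and an action $X_t\in\mathfrak X$. It observes $b_{I_t}+\langle\theta_{I_t},X_t\rangle+\xi_t$, where the $\xi_t$ are independent standard normal variables.

A policy may randomize and may use the entire history at both stages.

**Regret definition.** The value of index $i$ is $\mu_i=b_i+\|\theta_i\|_{\mathfrak X}$, and its gap is $\Delta_i=\max_j\mu_j-\mu_i\le2$. Let $\mathcal I^\star=\{i:\Delta_i=0\}$, and let $N_i(T)$ count the visits to $i$. The regret is
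$$\mathcal R(T)=\sum_i\Delta_iN_i(T)+\sum_{t\le T}\big(\|\theta_{I_t}\|_{\mathfrak X}-\langle\theta_{I_t},X_t\rangle\big).$$
We call the two sums the *selection regret* and the *within-index regret*.

**Guarantees.** Let $A:[K]\to[0,\infty)$ be nondecreasing and let $G\ge0$. A policy *has guarantee $(A,G)$ at horizon $T$* if, on every instance, with probability at least $3/4$,
$$\mathcal R(T)\le A(|\mathcal I^\star|)\sqrt T+G\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}.\tag{2}$$
Both $A$ and $G$ may depend on $d$, $K$ and $T$.

By John's theorem, we can choose coordinates in which $\|x\|_2\le1$ on $\mathfrak X$ and $\|\theta_i\|_2\le\sqrt d$. Theorem 3 of Arsenyan and Dalalyan, with the kernel $(1+\langle x,x'\rangle)/2$, then gives (1). Thus Meta-Frieren has $A(m)=\widetilde O(d\sqrt m)$ and $G=\widetilde O(d^2)$.

## 4 Proposed Method and Regret Guarantee

### 4.1 The assumption on the agents

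**Assumption (AP).** There are numbers $u,V$ with $1\le V\le u^2$ such that two procedures are available for every index $i$ and every $\alpha\in(0,1/2]$. Each succeeds with conditional probability at least $1-\alpha$, given the history at its start.

1. An *agent* incurs within-index regret $\widetilde O(u\sqrt n)$ over a prescribed number $n$ of visits.
2. An *appraisal* at accuracy $\varepsilon\le1/2$ returns $\widehat\mu_i$ with $|\widehat\mu_i-\mu_i|\le\varepsilon$. It makes $\widetilde O(V/\varepsilon^2)$ visits and incurs within-index regret $\widetilde O(V/\varepsilon)$.

On every action set, the first part holds with $u=d$ (Abbasi-Yadkori et al., 2011). The second then holds with $V=u^2$: run the agent for $\widetilde O(u^2/\varepsilon^2)$ visits and return its average reward.

### 4.2 The selection rule

Fix $\lambda\ge1$ and $\delta\in(0,1)$. The method restarts on epochs of lengths $\tau=1,2,4,\dots$, and interrupts each epoch when its $\tau$ rounds are spent.

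> **One epoch.** Set $\alpha=\delta/(8K\tau^2)$, $\mathcal S=[K]$ and $\varepsilon=1/2$. While $\varepsilon\ge\sqrt{V/\tau}$:
>
> 1. *Thin.* Let $k_\varepsilon=\lceil\tau\varepsilon^2/(\lambda V)+\log_2(1/\alpha)\rceil$. If $|\mathcal S|>k_\varepsilon$, replace $\mathcal S$ by a uniformly random subset of size $k_\varepsilon$.
> 2. *Appraise* every $i\in\mathcal S$ at accuracy $\varepsilon$.
> 3. *Eliminate* every $i$ with $\widehat\mu_i<\max_{j\in\mathcal S}\widehat\mu_j-2\varepsilon$, then halve $\varepsilon$.
>
> Spend the remaining rounds running the agent of any index in $\mathcal S$.

**Theorem 1.** *Under Assumption (AP), with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$\mathcal R(T)=\widetilde O\Big(u\sqrt T+\sqrt{VT|\mathcal I^\star|/\lambda}+\lambda V\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}\Big).\tag{3}$$
*For $\lambda=1$, on the same event, $\mathcal R(T)=\widetilde O(u\sqrt T+\sqrt{VKT})$.*

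**Proof.** Call a thinning *unlucky* if at least half of $\mathcal S$ was optimal and no optimal index is retained. This has conditional probability at most $2^{-k_\varepsilon}\le\alpha$. An epoch has at most $\log_2\tau$ stages. By a union bound over all epochs, with probability at least $1-\delta$ no procedure fails and no thinning is unlucky. We work on this event and fix an epoch.

Elimination never removes an optimal index. Whenever the loop condition is tested, the values of the indices in $\mathcal S$ differ by at most $8\varepsilon$. Let $\varepsilon_*$ be the stage at which thinning removes the last optimal index, with $\varepsilon_*=0$ if this never happens.

Consider first the stages $\varepsilon>\varepsilon_*$. A suboptimal index $i$ is appraised only if $\Delta_i\le8\varepsilon$. Its selection and within-index regrets in that stage are therefore $\widetilde O(V/\varepsilon)=\widetilde O(V/\Delta_i)$. Writing $m=|\mathcal I^\star|$, the optimal indices cost, up to logarithms,
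$$\sum_\varepsilon\min(m,k_\varepsilon)\frac V\varepsilon\le\sum_\varepsilon\min\Big(\frac{mV}\varepsilon,\frac{\tau\varepsilon}\lambda\Big)+\widetilde O(\sqrt{V\tau})=\widetilde O\big(\sqrt{mV\tau/\lambda}+\sqrt{V\tau}\big).\tag{4}$$
The final agent has within-index regret $\widetilde O(u\sqrt\tau)$. If $\varepsilon_*=0$, its selection regret is at most $8\sqrt{V\tau}$.

Suppose now that $\varepsilon_*>0$. The selection regret from that stage onward is at most $8\varepsilon_*\tau$. The remaining appraisals have within-index regret
$$\widetilde O\Big(\sum_{\varepsilon\le\varepsilon_*}k_\varepsilon V/\varepsilon\Big)=\widetilde O(\tau\varepsilon_*+\sqrt{V\tau}).$$
The thinning at $\varepsilon_*$ was not unlucky, so more than $k_{\varepsilon_*}/2$ indices satisfy $0<\Delta_i\le8\varepsilon_*$. Hence
$$\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}\ge\frac{k_{\varepsilon_*}}{16\varepsilon_*}\ge\frac{\tau\varepsilon_*}{16\lambda V},$$
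and the last term of (3) covers $\tau\varepsilon_*$. Summing over the epochs begun by round $T$ proves (3).

For the last claim, apply (4) to all indices, with $K$ in place of $m$. Thinning at $\varepsilon_*$ requires $K>k_{\varepsilon_*}$, which for $\lambda=1$ gives $\tau\varepsilon_*\le\sqrt{VK\tau}$. ∎

The proof uses only Assumption (AP) and bounded gaps, so it also applies to contextual agents that satisfy the assumption. Taking $\lambda=K$ removes $|\mathcal I^\star|$ from the bound and multiplies the gap-dependent term by $K$.

## 5 Agents on $\ell_q$ Balls

We now show that an appraisal can be much cheaper than learning. Define
$$\beta=\min\Big\{\frac12,\frac1{q-1}\Big\}=\min\Big\{\frac12,\,p-1\Big\}.\tag{5}$$

**Theorem 2.** *For $\mathfrak X=\mathbb B_q$ with $2\le q<\infty$, Assumption (AP) holds with $u=d$ and $V=d^{2-\beta}$.*

The proof is in Appendix A. To see where $\beta$ comes from, note that after $n$ visits an agent may fall short of its value by about $d/\sqrt n$. Meta-Frieren uses an upper bound on this shortfall. We estimate it, with relative error $d^{-\beta}$ and at no greater order of regret.

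The shortfall is a sum of $d$ coordinate contributions, and its estimate has two sources of error. Random fluctuations give relative error $d^{-1/2}$. Coordinates smaller than $n^{-1/2}$ cannot be resolved even one at a time, and together they can carry a fraction $d^{1-p}$ of the shortfall. The two errors coincide at $q=3$.

On the Euclidean ball, Theorems 1 and 2 with $\lambda=1$ improve (1) to
$$\widetilde O\Big(d\sqrt T+d^{3/4}\sqrt{T|\mathcal I^\star|}+d^{3/2}\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}\Big).$$
With $\lambda=\sqrt d$, the gap-dependent term is that of (1), and up to $d$ tied environments cost no more than one.

## 6 Lower Bounds

In this section, either $\mathfrak X=\mathbb B_q$ with $\beta$ given by (5), or $\mathfrak X$ is the finite set $\mathfrak P_d$ of Appendix B.3 and $\beta=0$. In both cases, $V=d^{2-\beta}$.

### 6.1 Two priors with different values

An *$n$-round strategy* makes $n$ adaptive plays in one environment. Its *data* consist of its random seed and its observations.

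**Proposition 1.** *For $d\ge C$, there are $a,a'\in[c,1/2]$ with the following property. For every $n\ge d^2$, put*
$$r_n=ad/\sqrt n,\qquad\varepsilon_n=a'd^{1-\beta}/\sqrt n .$$
*There are priors $\pi_0$ and $\pi_1$ under which $\|\theta\|_{\mathfrak X}$ equals $r_n$ and $r_n+\varepsilon_n$, respectively, almost surely. For every $n$-round strategy:*

1. *the laws of the data under $\pi_0$ and $\pi_1$ are within $1/20$ in total variation;*
2. *under $\pi_0$, the within-index regret is at least $nr_n/2$ with probability at least $19/20$.*

The proof is in Appendix B. The main difficulty is to make the value exactly constant under $\pi_0$. Approximate ties would not suffice, because they can make the right side of (2) arbitrarily large.

### 6.2 Optimality of the trade-off

**Theorem 3.** *Let $d\ge C$, $K\ge2$, $T\ge CK^4d^3$ and $0\le G\le Kd^2$. If some policy, possibly depending on $T$, has guarantee $(A,G)$ at horizon $T$, then*
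$$A(m)\ge c\Big(d+V\sqrt{\frac m{G+V}}\Big)\quad\text{for every }m\in[K],\tag{6}$$
$$G+A(1)^2/K\ge cV.\tag{7}$$

**Proof.** The first $n$ visits to an index $i$ form an $n$-round strategy. Indeed, the other environments can be simulated from the seed, and arbitrary plays can be appended if $N_i(T)<n$. The event $\{N_i(T)\ge n\}$ is determined by the data of this strategy.

*Step 1: one optimal index.* Take $n=\lceil T/2\rceil$, $b_1=1$ and $\theta_1\sim\pi_0$. Let $b_i=0$ and $\theta_i=0$ for $i>1$, so that these indices have gaps at least one. If $N_1(T)<n$, the regret is at least $n$. Proposition 1 therefore gives $\mathcal R(T)\ge nr_n/2\ge cd\sqrt T$ with probability at least $19/20$. Hence $A(1)\sqrt T+GK\ge cd\sqrt T$. Since $GK\le K^2d^2$, the condition on $T$ yields
$$A(1)\ge cd,\qquad GK\le A(1)\sqrt T.\tag{8}$$
This proves (6) for $m=1$. If $A(1)\ge d\sqrt K$, both conclusions are immediate, so assume otherwise.

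*Step 2: the instances.* Fix $m\ge2$ and let $H=A(1)+\sqrt{Gm}\le2Kd$. For a large constant $C_1$, choose $n\ge d^2$ such that $\varepsilon:=\varepsilon_n$ satisfies
$$C_1H/\sqrt T\le\varepsilon\le2C_1H/\sqrt T .$$
This is possible by the condition on $T$. By (8), $n\le V/\varepsilon^2\le T/2$.

We use two null experiments, in which all draws are independent.

- *Ties.* For $i\le m$, take $b_i=1$ and $\theta_i\sim\pi_0$. For $i>m$, take $b_i=0$ and $\theta_i=0$.
- *Gaps*, with $m=K$. Take $b_1=r_n+\varepsilon/2$ and $\theta_1=0$. For $i\ge2$, take $b_i=0$ and $\theta_i\sim\pi_0$.

In either case, for $2\le i\le m$, *alternative $i$* draws $\theta_i$ from $\pi_1$ instead.

*Step 3: every candidate must be examined.* Under alternative $i$, that index is uniquely optimal. The other gaps in $[m]$ are at least $\varepsilon/2$, and the remaining gaps are at least one. The right side of (2) is thus at most
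$$2A(1)\sqrt T+2Gm/\varepsilon<\varepsilon T/4 .$$
Consequently, $N_i(T)\ge T/2\ge n$ with probability at least $3/4$.

Both parts of Proposition 1 now show that, under the null, index $i$ contributes within-index regret at least $nr_n/2$ with probability at least $0.65$. By Markov's inequality, at least half of the $m-1$ indices do so with probability at least $0.3$. On that event,
$$\mathcal R(T)\ge(m-1)nr_n/4\ge cmV/\varepsilon\ge cmV\sqrt T/H .$$
The right side of (2) is deterministic under each null. Since $0.3>1/4$, it must be at least $cmV\sqrt T/H$.

*Step 4: conclusion.* In the experiment with ties, the right side of (2) is at most $2A(m)\sqrt T$. Thus $A(m)\big(A(m)+\sqrt{Gm}\big)\ge cmV$, which together with (8) gives (6). In the experiment with gaps, it is at most $A(1)\sqrt T+2GK/\varepsilon\le CH\sqrt T$. Thus $H^2\ge cKV$, which gives (7). ∎

For $G=\lambda V$, inequality (6) matches (3). By (7), a coefficient $G$ much smaller than $V$ forces $A(1)\ge c\sqrt{VK}$, which is matched by the second bound of Theorem 1. There is nothing to gain from $G>Kd^2$ in (3), since its first term already dominates the second. Theorem 1 therefore attains every feasible guarantee in the stated range, up to logarithms.

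On $\mathfrak P_d$, keeping the gap-dependent term of (1) forces $A(m)$ to be of order $d\sqrt m$, up to logarithms. Keeping the first term of (1) forces $G\ge cd^2$ once $K$ exceeds a polylogarithmic factor.

**Corollary 1.** *For $d,K,T$ as in Theorem 3, the minimax expected regret is at least $c(d\sqrt T+\sqrt{VKT})$ and at most $\widetilde O(d\sqrt T+\sqrt{VKT})$.*

**Proof.** For the upper bound, use Theorem 1 with $\lambda=1$ and $\delta=1/T$. Conversely, by Markov's inequality, a policy with expected regret at most $M$ on all instances has the guarantee $A\equiv4M/\sqrt T$, $G=0$. Apply (6) with $m=K$. ∎

## Conclusion

The dependence of Meta-Frieren's bound on the number of optimal environments reflects a real cost. A learner must check that apparent ties do not hide a better environment, and it can do less checking only by accepting a larger gap-dependent term. In the worst case, each check costs as much as learning the environment. On $\ell_q$ balls, it is cheaper by a factor $d^{\min\{1/2,\,1/(q-1)\}}$, up to logarithms.

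Our method uses restarts, and its gain on $\ell_q$ balls requires specially designed agents. We have not optimized the logarithmic factors or the condition on $T$, and we do not treat $q<2$.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. Arora, T. V. Marinov and M. Mohri. Corralling stochastic bandit algorithms. *AISTATS*, 2021.
- V. Arsenyan and A. Dalalyan. Meta-Frieren: Beyond single level online learning. arXiv preprint, November 2026.
- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.*, 1991.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
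- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
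- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- [OVE] Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## Appendix A. Proof of Theorem 2

Fix an environment and subtract its baseline. We must estimate $r=\|\theta\|_p\le1$. Define
$$\phi(t)=\frac{|t|^p}p,\qquad\phi^*(y)=\frac{|y|^q}q,\qquad w(t,h)=h^{p/2}(|t|+h)^{1-p/2}\in[h,|t|+h].$$
Let $D(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)$, and define $D^*$ from $\phi^*$ in the same way.

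We have $D(t+v,t)\le Cv^2(|t|+|v|)^{p-2}$. For $|v|\le|t|/2$, this follows by bounding $\phi''$. Otherwise it follows from the $(p-1)$-Hölder continuity of $\phi'$. Since $|t|+|x|w(t,h)\ge\min(1,|x|)(|t|+h)$, we obtain
$$0\le D\big(t+xw(t,h),t\big)\le Ch^p\max(x^2,|x|^p),\qquad t,x\in\mathbb R.\tag{9}$$

Call $\hat\theta$ *$h$-accurate* if $|\hat\theta_j-\theta_j|\le w(\theta_j,h)/2$ for all $j$. Given $\hat\theta$ and $h$, the learner can compute
$$w_j=w(\hat\theta_j,h),\quad\hat y_j=\phi'(\hat\theta_j),\quad\bar h=d^{1/p}h,\quad\bar r=\|\hat\theta\|_p+\bar h,\quad\rho=\bar h^p/\bar r^{\,p-1}.$$
If $\hat\theta$ is $h$-accurate, then $|\hat\theta_j|+h$ is within a factor two of $|\theta_j|+h$. Hence $w_j$ is within a factor two of $w(\theta_j,h)$, we have $|\hat\theta_j-\theta_j|\le w_j$, and $c(r+\bar h)\le\bar r\le C(r+\bar h)$.

### A.1 Measuring a subset of coordinates

**Lemma 1.** *Let $\hat\theta$ be $h$-accurate, let $S\subseteq[d]$ have size $k\ge1$, and let $\varsigma>0$. Using at most $C(d^2/(\varsigma\rho)^2+d)$ plays, each of regret at most $C\min(\rho,r)$, one can generate independent variables*
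$$U_j\sim\mathcal N\big(\theta_j,\ \varsigma^2(k/d)^{2/q}w_j^2\big),\qquad j\in S.$$
*With $\varsigma=1$, the same plays give an unbiased estimate of $\langle\hat y,\theta\rangle$ with variance at most $h^{2p}$.*

**Proof.** Put $\Lambda=(d/k)^{1/q}$. For a sign vector $\sigma$ supported on $S$, define $y_j=\hat y_j+\Lambda\sigma_jh^p/w_j$. Then
$$\|\hat y\|_q=\|\hat\theta\|_p^{p-1},\qquad\|y-\hat y\|_q\le\bar h^{p-1},\qquad\|y\|_q\le2\bar r^{\,p-1}.$$
Play $y/\|y\|_q$, multiply the observation by $\|y\|_q$, and add independent Gaussian noise. This produces a draw from $\mathcal N(\langle y,\theta\rangle,4\bar r^{\,2p-2})$. No play is needed if $y=0$.

Take $k$ columns of a Hadamard matrix of order $k'\in[k,2k)$. Let $\sigma$ cycle through the rows and their negatives for $n$ draws, where $2k'$ divides $n$. Correlating the draws with $\sigma_j$ gives independent unbiased Gaussian estimates of the $\theta_j$, with standard deviations
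$$\frac{2\bar r^{\,p-1}w_j}{\Lambda h^p\sqrt n}=\frac{2d}{\rho\sqrt n}\cdot\frac{w_j}\Lambda .$$
Choose the least admissible $n\ge4d^2/(\varsigma\rho)^2$, and add noise to reach the stated variances. The plain average of the draws estimates $\langle\hat y,\theta\rangle$ with variance at most $\varsigma^2h^{2p}$.

It remains to bound the regret of a play. By Young's inequality,
$$r\|y\|_q-\langle\theta,y\rangle\le\sum_j\big[\phi(\theta_j)+\phi^*(y_j)-\theta_jy_j\big]=\sum_j\big[D(\theta_j,\hat\theta_j)+D^*(y_j,\hat y_j)-(\theta_j-\hat\theta_j)(y_j-\hat y_j)\big].$$
The first term in the last bracket is at most $Ch^p$ by (9). The other two vanish outside $S$.

For $j\in S$, the product is at most $\Lambda h^p$ in absolute value. Put $t_j=|\hat\theta_j|+h$. Then $|y_j|$ and $|\hat y_j|$ are at most $2\Lambda t_j^{p-1}$, and $(y_j-\hat y_j)^2=\Lambda^2h^pt_j^{p-2}$. Since $(p-1)(q-2)=2-p$, Taylor's formula gives $D^*(y_j,\hat y_j)\le C\Lambda^qh^p$. The whole sum is therefore at most $C(d+k\Lambda^q)h^p\le C\bar h^p$.

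The regret of the play is thus at most $\min(C\bar h^p/\|y\|_q,\,2r)$. If $\|\hat\theta\|_p^{p-1}\ge2\bar h^{p-1}$, then $\|y\|_q\ge c\bar r^{\,p-1}$ and the first bound is at most $C\rho$. Otherwise $\bar r\le C\bar h$, and $2r\le C\bar r\le C\rho$. ∎

### A.2 A multilevel estimator

Let $\hat\theta$ be $h$-accurate and put $J=\lceil(2/q)\log_2d\rceil$. For $0\le l<J$, let $k_l=\lceil d2^{-lq/2}\rceil\le2d2^{-lq/2}$, and draw independent uniformly random sets $S_l\subseteq[d]$ of size $k_l$. Separate applications of Lemma 1, each with $\varsigma^2\in[1/2,1]$, give:

- an estimate $L$ of $\langle\hat y,\theta\rangle$;
- variables $U_j\sim\mathcal N(\theta_j,w_j^2)$ for $j\in[d]$;
- variables $U_{l,j},U'_{l,j}\sim\mathcal N(\theta_j,2^{-l}w_j^2)$ for $j\in S_l$.

We estimate $\phi(r)=\sum_j\phi(\theta_j)$ by
$$\widehat\Phi=L+\sum_{j}\big(\phi(U_j)-\hat y_jU_j\big)+\sum_{l<J}\frac d{k_l}\sum_{j\in S_l}\Xi_{l,j},\qquad\Xi_{l,j}=\phi\Big(\frac{U_{l,j}+U'_{l,j}}2\Big)-\frac{\phi(U_{l,j})+\phi(U'_{l,j})}2 .$$

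*Bias.* Averaging two variables of level $l$ halves their variance. The expectations therefore telescope to $\mathbb E\widehat\Phi=\sum_j\mathbb E\phi(\theta_j+2^{-J/2}w_jZ)$. By (9),
$$0\le\mathbb E\widehat\Phi-\phi(r)=\sum_j\mathbb ED(\theta_j+2^{-J/2}w_jZ,\theta_j)\le Cdh^p2^{-Jp/2}\le C\bar h^pd^{1-p}.$$

*Variance.* The variable $\phi(U_j)-\hat y_jU_j$ differs from $D(U_j,\hat\theta_j)$ by a constant. By (9), the first two terms of $\widehat\Phi$ have variance at most $Cdh^{2p}=C\bar h^{2p}/d$.

By convexity,
$$0\le-\Xi_{l,j}\le\tfrac12D(U_{l,j},\theta_j)+\tfrac12D(U'_{l,j},\theta_j),$$
so $\mathbb E\Xi_{l,j}^2\le Ch^{2p}2^{-lp}$. Sampling without replacement has no larger variance than sampling with replacement. Level $l$ therefore has variance at most
$$C\frac{d^2}{k_l}h^{2p}2^{-lp}\le C\frac{\bar h^{2p}}d\,2^{l(q/2-p)}\le C\bar h^{2p}\max(d^{-1},d^{2-2p}).$$
Combining these estimates gives
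$$\mathbb E\big(\widehat\Phi-\phi(r)\big)^2\le C(J+1)\,\bar h^{2p}d^{-2\beta}.\tag{10}$$

### A.3 The appraisal

Let $\ell=\log(d/(\varepsilon\alpha))$. Start from $\hat\theta=0$, which is $h$-accurate for $h=2$, and repeat the following phase.

1. Compute the median $\widetilde\Phi$ of $\lceil C\ell\rceil$ independent copies of $\widehat\Phi$. Form the interval $\{x\ge0:|\phi(x)-\widetilde\Phi|\le e_h\}$, where $e_h=C\sqrt\ell\,\bar h^pd^{-\beta}$.
2. If this interval is nonempty and has length at most $\varepsilon$, return one of its points.
3. Otherwise, replace $\hat\theta$ by the output of Lemma 1 with $S=[d]$ and $\varsigma=c/\sqrt\ell$, and halve $h$.

Suppose that a phase starts from an accurate estimate. By (10), Chebyshev's inequality and the usual bound for medians, its interval contains $r$ except with probability $e^{-C\ell}$. By Gaussian tails, the new estimate is within $w_j/8\le w(\theta_j,h/2)/2$ of every $\theta_j$, except with probability $2de^{-C\ell}$. It is then $(h/2)$-accurate.

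Put $\tilde r=\max(r,\varepsilon)$. Since $|x^p-r^p|\ge|x-r|\max(x,r)^{p-1}$, a successful phase stops as soon as $e_h\le c\varepsilon\tilde r^{\,p-1}$. This occurs within $O(\ell)$ phases. A union bound shows that, with probability at least $1-\alpha$, all phases succeed and the output is within $\varepsilon$ of $r$.

Let $\rho_0=\varepsilon d^\beta/\sqrt\ell$. On the same event, every executed phase satisfies $\bar h^p\ge c\rho_0\tilde r^{\,p-1}$. This is clear for the first phase, and it holds for later phases because the preceding one did not stop. Using $q\ge2$, we get
$$\rho\ge c\min\big(\bar h^p/\tilde r^{\,p-1},\bar h\big)\ge c\min\big(\rho_0,\rho_0^{1/p}\tilde r^{1/q}\big)\ge c\min\big(\rho_0,\sqrt{\rho_0\tilde r}\big).$$
It follows that
$$\frac{d^2}{\rho^2}=\widetilde O\Big(\frac{d^{2-\beta}}{\varepsilon^2}\Big),\qquad\frac{d^2}{\rho^2}\min(\rho,r)\le\frac{Cd^2}{\rho_0}=\widetilde O\Big(\frac{d^{2-\beta}}\varepsilon\Big).$$
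Lemma 1 is used $\widetilde O(1)$ times. Its additive $Cd$ plays cost $O(d)$ regret each time, and $d\le V$. The bounds on visits and regret in Assumption (AP) follow. ∎

## Appendix B. Proof of Proposition 1

Throughout this appendix, limits are taken along arbitrary sequences with $d\to\infty$ and $1\le\kappa=o(d)$. The number of rounds $n$ and the strategy may vary arbitrarily along the sequence. We construct priors for which the total variation in part 1 and the failure probability in part 2 tend to zero. Both are then at most $1/20$, uniformly in $n$ and the strategy, whenever $d\ge C$ and $\kappa=cd$ for a sufficiently small $c$. Otherwise we could extract a sequence contradicting the limit.

An *experiment of energy $\kappa$* observes $Y_t=\langle v_t,g\rangle+\xi_t$ for $t\le n$, where $v_t$ is chosen adaptively and $\|v_t\|_2^2\le\kappa/n$. Let $\mathcal D$ denote its data, and let $\mathbb Q$ be the law under the prior $g\sim\gamma=\mathcal N(0,I_d)$. The posterior is $\mathcal N(\bar g,\Sigma)$ with $\Sigma=(I+\sum_tv_tv_t^\top)^{-1}$. Therefore
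$$\operatorname{tr}(I-\Sigma^{1/2})^2\le\operatorname{tr}(I-\Sigma)\le\kappa,\qquad\mathbb E\|\bar g\|_2^2=\mathbb E\operatorname{tr}(I-\Sigma)\le\kappa.\tag{11}$$
Applying this before round $t$ gives $\mathbb E\langle v_t,g\rangle^2\le(1+\kappa)\kappa/n$. Thus, under $\mathbb Q$,
$$\sum_tY_t=o_P\big(\sqrt{n\kappa d}\big).\tag{12}$$

### B.1 Conditioning on the norm cannot be detected

Let $F(x)=\|x\|_p^p$ and $\mathsf m=\mathbb E|Z|^p$. Define the norm $\mathsf N(x)=\sqrt d\,(F(x)/(d\mathsf m))^{1/p}$. Then $\mathsf N\le C\|\cdot\|_2$, and $\mathsf N(g)=\sqrt d+O_P(1)$ under $\gamma$.

Let $\chi$ be the density of $\|g\|_2$, and let $\omega$ be uniform on the Euclidean sphere. For $y>0$, set
$$t_0=y/\mathsf N(\omega),\qquad\Gamma_0=\chi(t_0)/\mathsf N(\omega),\qquad f(y)=\mathbb E\Gamma_0 .$$
By polar coordinates, $f$ is the density of $\mathsf N(g)$. The conditional law $\gamma_y$ of $g$ given $\mathsf N(g)=y$ is the law of $t_0\omega$ reweighted by $\Gamma_0/f(y)$. Write $\mathbb P_y$ for the law of the data under $\gamma_y$.

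**Lemma 2.** *If $|y-\sqrt d|\le1$, the total variation distance between the data laws under $\mathbb P_y$ and $\mathbb Q$ tends to zero.*

**Proof.** Work under $\mathbb Q$ and write $g=\bar g+\Sigma^{1/2}z$, where $z\sim\gamma$ is independent of $\mathcal D$. By (11), $\mathbb E\|g-z\|_2^2\le2\kappa$.

*Step 1: the norms of $g$ and $z$ are close.* The two vectors have the same law, and $\mathbb E[F(z)\mid\mathcal D]$ is constant. Hence
$$\mathbb E(F(z)-F(g))^2=2\,\mathbb E\operatorname{Cov}\big(F(z)-F(g),F(z)\mid\mathcal D\big)\le C\sqrt d\,\big(\mathbb E\|\nabla F(z)-\Sigma^{1/2}\nabla F(g)\|_2^2\big)^{1/2}.$$
The inequality uses Cauchy–Schwarz and the Gaussian Poincaré inequality in $z$.

The coordinates of $\nabla F(z)$ are independent, centred and identically distributed. Thus $\mathbb E\|(I-\Sigma^{1/2})\nabla F(z)\|_2^2\le C\kappa$. Hölder continuity and Jensen's inequality give
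$$\mathbb E\|\nabla F(z)-\nabla F(g)\|_2^2\le C\sum_j\mathbb E|z_j-g_j|^{2p-2}\le Cd(\kappa/d)^{p-1}.$$
Since $\Sigma\preceq I$, we conclude that $F(g)-F(z)=o_P(\sqrt d)$. The mean value theorem then yields $\mathsf N(g)-\mathsf N(z)=o_P(1)$.

*Step 2: comparison along rays.* Write $z=\varrho\omega$ with $\varrho=\|z\|_2$, so that $\varrho$, $\omega$ and $\mathcal D$ are independent. We have $\varrho=\sqrt d+O_P(1)$ and $\mathsf N(\omega)=1+O_P(d^{-1/2})$. Hence $t_0=\sqrt d+O_P(1)$.

The function $\psi(t)=\mathsf N(\bar g+t\Sigma^{1/2}\omega)$ is convex and is Lipschitz with constant $\mathsf L=\mathsf N(\Sigma^{1/2}\omega)$. For $t\ge\sqrt d/2$, its slopes are at least
$$\frac{\psi(t)-\psi(0)}t\ge\mathsf L-\frac{4\mathsf N(\bar g)}{\sqrt d}.$$
By (11), $\mathsf L=1+o_P(1)$ and $\mathsf N(\bar g)=o_P(\sqrt d)$. These slopes are therefore uniformly $1+o_P(1)$.

Step 1 says that $\psi(\varrho)=\varrho\mathsf N(\omega)+o_P(1)$. Since $t_0-\varrho=O_P(1)$, it follows that $\psi(t_0)=y+o_P(1)$. With probability tending to one, there is thus a unique $t_1\ge\sqrt d/2$ with $\psi(t_1)=y$, and $t_1=t_0+o_P(1)$. Set $\Gamma=\chi(t_1)/\mathsf L$ when such a unique $t_1$ exists, and $\Gamma=0$ otherwise. This variable depends only on $(\omega,\mathcal D)$.

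Stirling's formula gives $\chi(\sqrt d+x)\to\pi^{-1/2}e^{-x^2}$ locally uniformly, and $\sup_tt\chi(t)\le C\sqrt d$. Consequently $\Gamma_0=t_0\chi(t_0)/y\le C$, $\liminf f(y)>0$, and $\Gamma-\Gamma_0=o_P(1)$. In particular, $\mathbb E(\Gamma_0-\Gamma)_+\to0$.

*Step 3: conclusion.* Let $E$ be an event determined by the data. Its probability is continuous in $g$, so the polar formula shows that $y\mapsto f(y)\mathbb P_y(E)$ is continuous. Also, $|\varrho-t_1|\le\eta/\mathsf L$ implies $|\mathsf N(g)-y|\le\eta$. Fatou's lemma therefore gives
$$f(y)\mathbb P_y(E)=\lim_{\eta\downarrow0}\frac{\mathbb Q(E,\ |\mathsf N(g)-y|\le\eta)}{2\eta}\ge\mathbb E[\mathbf 1_E\Gamma]\ge f(y)\mathbb Q(E)-\mathbb E(\Gamma_0-\Gamma)_+ .$$
The last step uses the independence of $\Gamma_0$ and $\mathcal D$. Divide by $f(y)$ and take the supremum over $E$. ∎

### B.2 The priors on $\mathbb B_q$

For $q>3$, we need a second ingredient. Let $k=\lceil q\rceil$. Consider the two probability measures that put mass $2^{1-k}\binom kl$ at $l/k$, for even and for odd $l\in\{0,\dots,k\}$ respectively. Let $\varphi$ be continuous on $[0,1]$ and smooth on $(0,1)$. By the mean value theorem for finite differences, its two integrals differ by $\pm2^{1-k}k^{-k}\varphi^{(k)}(x)$ for some $x\in(0,1)$. This is nonzero for $\varphi(t)=t^p$. Name the measures $\nu_0,\nu_1$ so that $e_\iota=\int t^p\,d\nu_\iota$ satisfies $e_1>e_0$.

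**Lemma 3.** *Suppose that $Y_t=\langle v_t,\zeta\rangle+\xi_t$ for $t\le n$, with adaptive $v_t$ satisfying $\|v_t\|_q\le\eta/\sqrt n$ and $\eta\le1$. The data laws under $\zeta\sim\nu_0^{\otimes d}$ and $\zeta\sim\nu_1^{\otimes d}$ are within $C\eta^k$ in total variation.*

**Proof.** Let $\mathbb P^s$ correspond to the prior $((1-s)\nu_0+s\nu_1)^{\otimes d}$. Put $W_j=\sum_tv_{t,j}\xi_t$ and $Q_j=\sum_tv_{t,j}^2\le1$. The likelihood ratio for replacing $\zeta_j$ by $x$ is
$$\varphi_j(x)=\exp\big((x-\zeta_j)W_j-(x-\zeta_j)^2Q_j/2\big).$$
For every data event $E$, the product rule gives
$$\frac d{ds}\mathbb P^s(E)=\sum_j\mathbb E^s\Big[\mathbf 1_E\int\varphi_j\,d(\nu_1-\nu_0)\Big].$$
The absolute value of the inner integral is at most
$$C\sup_{[0,1]}|\varphi_j^{(k)}|\le C\big(|W_j|+\sqrt{Q_j}\big)^ke^{|W_j|}\le C\big(Q_j^{k/2}+|W_j|^ke^{|W_j|}\big).$$
For $l\ge q$, Minkowski's inequality gives $\sum_jQ_j^{l/2}\le(\sum_t\|v_t\|_l^2)^{l/2}\le\eta^l$.

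Viewing the $\xi_t$ as Brownian increments makes $W_j$ the terminal value of a continuous martingale with quadratic variation $Q_j$. For such martingales, $\mathbb E|W_j|^l\le(4l)^{l/2}\mathbb EQ_j^{l/2}$ when $l\ge2$ (Carlen and Krée, 1991). Expanding the exponential yields
$$\Big|\frac d{ds}\mathbb P^s(E)\Big|\le C\eta^k+C\sum_{l\ge k}\frac{(4l)^{l/2}\eta^l}{(l-k)!}\le C\eta^k .$$
Integrate over $s\in[0,1]$. ∎

We now build the priors. Write the ambient dimension as $2d$, setting one coordinate of $\theta$ to zero if the dimension is odd. This affects only constants. Take
$$\theta=(sg,\ sd^{-1/q}\zeta),\qquad s=\sqrt{\kappa/n}\;d^{1/q-1/2}.$$
Given $\zeta$, a strategy on $\mathbb B_q$ can be simulated by an experiment of energy $\kappa$ on $g$. Given $g$, it can be simulated by an experiment as in Lemma 3, with $\eta=\sqrt{\kappa/d}$. Moreover,
$$\|\theta\|_p=\sqrt{\kappa d/n}\;\Big(\frac{F(g)+d^{1-p}F(\zeta)}d\Big)^{1/p}.$$

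*Case $q\le3$.* For $\iota\in\{0,1\}$, let $\pi_\iota$ take $\zeta=0$ and $g\sim\gamma_{\sqrt d+\iota}$. The values are exactly
$$\sqrt{\kappa d/n}\;\mathsf m^{1/p}(1+\iota d^{-1/2}).$$
By Lemma 2, both data laws are within $o(1)$ of the law under $g\sim\gamma$.

*Case $q>3$.* Under $\pi_\iota$, draw $\zeta\sim\nu_\iota^{\otimes d}$ and then $g\sim\gamma_y$. Here $y=y(\zeta)$ is chosen so that
$$F(g)=d\mathsf m-d^{1-p}\big(F(\zeta)-de_\iota\big).$$
The right side is always positive for large $d$. The first block cancels the fluctuations of the second, and the values are exactly
$$\sqrt{\kappa d/n}\;(\mathsf m+d^{1-p}e_\iota)^{1/p}.$$
Since $F(\zeta)-de_\iota=O_P(\sqrt d)$, we have $y=\sqrt d+o_P(1)$. Lemma 2, applied given $\zeta$, shows that the data law under $\pi_\iota$ is within $o(1)$ of that under $\gamma\otimes\nu_\iota^{\otimes d}$. Lemma 3, applied given $g$, shows that these two product priors give data laws within $o(1)$ of each other.

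This proves part 1 in both cases. The value $r_n$ under $\pi_0$ has order $\sqrt{\kappa d/n}$, and the difference of the values has order $r_nd^{-\beta}$. Both are proportional to $n^{-1/2}$, so they have the required form when $\kappa=cd$ with $c$ small.

For part 2, the second block contributes at most $sd^{1/p-1/q}=o(r_n)$ to any mean reward. By (12), the sum of the observations is $o_P(nr_n)$ when $g\sim\gamma$ independently of $\zeta$. By closeness in total variation, the same holds under $\pi_0$. The regret equals $nr_n-\sum_tY_t+\sum_t\xi_t$, and $\sqrt n=o(nr_n)$. It is therefore $(1-o_P(1))nr_n$.

### B.3 The set $\mathfrak P_d$

Let $M=\lceil e^{c_0d}\rceil$ for a small absolute constant $c_0>0$. Draw independent vectors $g_{\iota,j}\sim\gamma$ for $\iota\in\{0,1\}$ and $j\in[M]$. Let $\widehat\gamma_\iota$ be the uniform law on $\{g_{\iota,j}:j\in[M]\}$. For large $d$, the following hold together with positive probability:

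- every squared norm lies in $[0.9d,1.1d]$, and every inner product of distinct vectors is at most $0.1d$ in absolute value;
- $|\widehat\gamma_\iota(B)-\gamma(B)|\le Cd/\sqrt M$ for both $\iota$ and every set $B=\{P>0\}$, where $P$ is a polynomial of degree at most two.

The first property follows from Bernstein's inequality and a union bound. For the second, these sets have VC dimension $O(d^2)$. The expected uniform deviation over a class of VC dimension $v$ is at most $C\sqrt{v/M}$ (Vershynin, 2018, Section 8.3), and Markov's inequality applies.

Fix such vectors and define
$$\mathfrak P_d=\Big\{\pm\frac{(1+\iota)\sqrt d}{3\|g_{\iota,j}\|_2^2}\,g_{\iota,j}:\ \iota\in\{0,1\},\ j\in[M]\Big\}\subset\mathbb B_2 .$$
Let $\pi_\iota$ be the law of $\theta=\sqrt{\kappa/n}\,g$ with $g\sim\widehat\gamma_\iota$. By the first property, the best action is the one built from $g$. The value is therefore exactly $(1+\iota)\sqrt{\kappa d/n}/3$. Every strategy on $\mathfrak P_d$ is an experiment of energy $\kappa$.

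Let $\mathsf w$ be the density of $\mathcal N(\bar g,\Sigma)$ with respect to $\gamma$. The data law $\mathbb P_\iota$ under $\pi_\iota$ has density $\int\mathsf w\,d\widehat\gamma_\iota$ with respect to $\mathbb Q$. Whatever the strategy and the data, $\log\mathsf w$ is a quadratic polynomial. Integrating the second property over the level sets of $\mathsf w$ gives, for $W=M^{1/4}$,
$$\int\mathsf w\,d\widehat\gamma_\iota\ge\int\min(\mathsf w,W)\,d\gamma-\frac{CdW}{\sqrt M}\ge1-\int_{\{\mathsf w>W\}}\mathsf w\,d\gamma-CdM^{-1/4}.$$
Hence $\mathrm{TV}(\mathbb P_\iota,\mathbb Q)\le\mathbb Q(\mathsf w(g)>W)+CdM^{-1/4}$.

By (11) and the formula for Gaussian relative entropy,
$$\mathbb E_{\mathbb Q}\log\mathsf w(g)=\tfrac12\mathbb E\log\det\Sigma^{-1}\le\kappa/2 .$$
The negative part of $\log\mathsf w(g)$ has expectation at most $1/e$, because $x\log(1/x)\le1/e$. Markov's inequality now gives
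$$\mathbb Q(\mathsf w(g)>W)\le\frac{2\kappa+4}{c_0d}\longrightarrow0 .$$
This proves part 1. Part 2 follows from (12) exactly as in Appendix B.2. ∎
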